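# Benign Overfitting as Soon as the Data Are Separable: Linear Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classifiers that fit every training label in a mixture of $K$ Gaussian clusters in $\mathbb R^p$, when a fraction $\eta$ of the $n\ge K^{2+\rho}$ labels is replaced by uniformly random wrong ones. For the maximum margin classifier, the limit of gradient descent on the cross-entropy loss, we prove that as $K$ grows, overfitting is benign as soon as it is possible. The data become separable at $p_*=2\eta n\log K/K$. For well-conditioned covariances, well-separated means and every $p\ge(1+\varepsilon)p_*$, the test error tends to zero and the margin of a test point tends to $1-\eta$. This holds for every $\eta\in(0,1)$, and $p$ may be polynomially smaller than $n$. We also obtain an asymptotic formula for the weights. For the minimum norm interpolator with an arbitrary covariance and large means, we find exactly how much regression variance classification tolerates: it is of order $K/\log K$. With many classes, neither method needs the high effective rank that regression requires.

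## 1 Introduction

The theory of benign overfitting in linear models rests on one requirement: the covariates must have many more effective directions than there are samples. In regression this is necessary (Bartlett et al., 2020). For two well-separated classes with label noise, Tsigler, Chamon, Frei and Bartlett (2025) found sufficient conditions that coincide with those of regression. They asked whether high effective rank is necessary in classification too, and whether the two problems admit a common explanation or differ fundamentally.

We show that the number of classes creates a fundamental difference. Both classifiers studied here overfit benignly in settings where regression does not.

### 1.1 Multiclass classification problem setting

Let $y$ be uniform on $[K]$ and let $x=\mu_y+q$, where $q\sim N(0,\Sigma)$ is independent of $y$. The observed label $\hat y$ equals $y$ with probability $1-\eta$. Otherwise it is uniform on the other $K-1$ classes, independently of $q$. We observe $n$ independent pairs $(x_i,\hat y_i)$. The matrices $X$ and $Q$ have rows $x_i$ and $q_i$, and $M$ has columns $\mu_1,\dots,\mu_K$.

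A matrix $W$ with columns $w_c$ predicts the class with the largest score $w_c^\top x$. Its margin is
$$\Delta_W(x,y):=w_y^\top x-\max_{c\ne y}w_c^\top x .$$
The data are *separable* if some $W$ has $\Delta_W(x_i,\hat y_i)>0$ for all $i$. The maximum margin classifier is
$$\hat W:=\arg\min\{\|W\|_F:\ \Delta_W(x_i,\hat y_i)\ge1\text{ for all }i\}.$$
Gradient descent on the cross-entropy loss converges to its direction (Soudry et al., 2018). The minimum norm interpolator (MNI) is $X^\top(XX^\top)^{-1}\hat Y$, where $\hat Y$ holds the one-hot observed labels. Test error always refers to the clean label $y$.

We write
$$m:=n/K,\qquad \ell:=\log K,\qquad p_*:=2\eta m\ell .$$

### 1.2 First result: benign overfitting from the separability threshold on

Below dimension $p_*$ the noisy data cannot be separated. Just above it, $\hat W$ fits every wrong label and has vanishing test error (Theorem 1). There is thus no range of ratios $p/p_*>1$ in which overfitting is harmful, even if most labels are wrong. For $n=K^3$, the required dimension is of order $n^{2/3}\log n$.

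### 1.3 Second result: comparison to the regression problem

For the MNI with large means, the classification error is asymptotically a tail probability of the variance in an associated regression problem (Theorem 3). Regression needs that variance to vanish, and so does the binary bound of Tsigler et al. (2025). With $K$ classes it only has to stay below an explicit multiple of $K/\log K$.

### 1.4 Related work

For binary mixtures with label noise, benign overfitting was established by Chatterji and Long (2021), Wang and Thrampoulidis (2022), Hashimoto et al. (2025) and Tsigler et al. (2025), all with $p\gg n$. Wen et al. (2023) showed that it can fail when $p$ is proportional to $n$. Buna et al. (2026) give excess risk lower bounds for binary linear interpolators. The regression results of Barzilai and Shamir (2026) for other norms also use many more dimensions than samples. Multiclass results are compared with ours in Section 6.

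The value of $p_*$ has precedents. Gardner's (1988) replica calculation gives a perceptron with a small fraction $f$ of positive outputs a capacity of about $p/(2f\log(1/f))$ patterns. This matches $p_*$ at $f=1/K$. Tsodyks and Feigel'man (1988) found that a Hebbian rule reaches this capacity, and our formula for the weights is a whitened rule of that kind. That a rare class enters only through an average of its points also recalls Owen (2007). Our main contribution is the test behavior of the classifier.

### 1.5 Structure of the paper and additional notation

Section 2 explains the mechanism. Sections 3 and 4 give the assumptions and results, and Section 5 outlines the proofs, which are in the appendices.

The numbers $\eta,\rho,\varepsilon\in(0,1)$ and $\kappa\ge1$ are fixed, and constants $C$ may depend on them. Limits are taken as $K\to\infty$, with $n,p,\Sigma,M$ depending arbitrarily on $K$. "With high probability" (w.h.p.) means with probability tending to one. The symbol $\vartheta$ denotes a quantity of absolute value at most $C\ell^{-1/C}$, which may change from line to line.

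We write $\|w\|_\Sigma^2=w^\top\Sigma w$, and $P$ is the orthogonal projection onto the span of the means. Point $i$ is *clean* if $\hat y_i=y_i$ and *noisy* otherwise. The *cell* $(y,c)$ is $\{i:y_i=y,\ \hat y_i=c\}$, and its size is $n_{yc}$. Finally, $I_c:=\{i:y_i=c\text{ or }\hat y_i=c\}$.

## 2 Geometric picture for the maximum margin solution

This section is heuristic and takes $\Sigma=I$. A training score is the sum of an offset $w_c^\top\mu_{y_i}$ and a term $w_c^\top q_i$. Offsets cost almost no norm when the means are large. Adding $aq_i/p$ to $w_c$ shifts its score at point $i$ by about $a$ and costs $a^2/p$ in squared norm.

Suppose each $w_c$ has norm $\sigma$. At any point, the scores of the unrelated classes look like independent $N(0,\sigma^2)$ variables, with maximum $L=\sigma\sqrt{2\ell}$. Lowering this maximum by a constant fraction would require moving a power of $K$ scores per point, which is too expensive.

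Give the true class the offset $L+\Delta$. A clean point then needs a shift of $1-\Delta$. A noisy point needs a shift of $L+1$ in its observed class and $-\Delta$ in its true class. Hence
$$\sigma^2=\frac mp\Big[(1-\eta)(1-\Delta)^2+\eta\Delta^2+\eta(L+1)^2\Big].$$
The best choice is $\Delta=1-\eta$, which gives
$$\frac p{p_*}L^2=(L+1)^2+1-\eta .\tag{1}$$
This equation has a positive solution exactly when $p>p_*$. At a test point the true class leads by $1-\eta$, while its score fluctuates only on the scale $\sigma=L/\sqrt{2\ell}\to0$. Memorizing a label against $K$ competitors already forces each individual score to have small variance.

## 3 Assumptions on the data

* **(A1)** $n\ge K^{2+\rho}$.
* **(A2)** $\kappa^{-1}I\preceq\Sigma\preceq I$.
* **(A3)** $\lambda_{\min}(M^\top M)\ge \ell^{\rho}\,p/m$.

There is no upper bound on $n$, so $K$ may grow arbitrarily slowly with the sample size. Assumption (A3) corresponds to the large-mean regime of Tsigler et al. (2025), with $m$ in place of $n$. For orthogonal means and $p\asymp p_*$ it asks for squared norms of order $(\log K)^{1+\rho}$. Even the Bayes rule needs order $\log K$.

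## 4 Main results

### 4.1 Separability and benign overfitting

**Theorem 1.** *Assume (A1).*

1. *If $p\le(1-\varepsilon)p_*$, then for any $\Sigma$ and $M$, w.h.p. the data are not separable.*
2. *If $p\ge(1+\varepsilon)p_*$ and (A2), (A3) hold, then w.h.p. the data are separable. For every $\delta>0$,*
$$\mathbb P_{x,y}\big(|\Delta_{\hat W}(x,y)-(1-\eta)|>\delta\big)\to0\quad\text{in probability}.$$
*In particular, the test error of $\hat W$ tends to zero in probability.*

### 4.2 The weights

Let $\lambda_i$ be the eigenvalues of $\Sigma$ and put $d_j(u):=\sum_i\big(u\lambda_i/(1+u\lambda_i)\big)^j$. For $p>p_*$, the equations
$$d_1(u)=p_*\Big(1+\frac1L\Big),\qquad d_2(u)=\frac{p_*(L+1)^2}{(L+1)^2+1-\eta}\tag{2}$$
have a unique solution $u,L>0$ (Appendix B.1). For $\Sigma=I$ they give (1). Set
$$\chi:=d_1(u)/u,\qquad H:=\chi^{-1}(I+u\Sigma)^{-1},\qquad (a_0,a_+,a_-):=(\eta,\ L+1,\ \eta-1),\tag{3}$$
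and define
$$w^*_c:=H\sum_i a_{ic}q_i,\qquad a_{ic}:=\begin{cases}a_0,&c=y_i=\hat y_i,\\ a_+,&c=\hat y_i\ne y_i,\\ a_-,&c=y_i\ne\hat y_i,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 2.** *Under the assumptions of Theorem 1(2), w.h.p. the data are separable and*
$$\|\hat W-W^*\|_F\le\vartheta\|W^*\|_F,\qquad \|\hat W\|_F^2=(1+\vartheta)\,\eta n(L+2-\eta)/\chi .$$

The matrix $W^*$ does not involve the means. Almost all of the norm is spent on fitting noise, as Tsigler et al. (2025) observed for the binary MNI.

### 4.3 Minimum norm interpolation with an arbitrary covariance

Let $G$ have $n-K$ independent rows with law $N(0,\tilde\Sigma)$, where $\tilde\Sigma=(I-P)\Sigma(I-P)$. Let $\tilde q$ be one more independent draw, and put
$$\nu:=\|(GG^\top)^{-1}G\tilde q\|^2,\qquad \nu_*:=\frac{(1-\eta)^2}{2\eta(2-\eta)}\cdot\frac K{\log K}.$$
Thus $\nu$ is the variance that unit response noise causes in the prediction of minimum norm regression at $\tilde q$.

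**Theorem 3.** *Assume (A1), $p\ge n$, $\Sigma\succ0$ and $\operatorname{rank}M=K$. Let $\mathcal E$ be the limit as $s\to\infty$ of the expected test error of the MNI when the means are $sM$. Then for every $\delta>0$,*
$$\mathbb P\big(\nu>(1+\delta)\nu_*\big)-o(1)\le\mathcal E\le\mathbb P\big(\nu>(1-\delta)\nu_*\big)+o(1).$$

For $\Sigma=I$ the error drops from one to zero at $p-n=n/\nu_*$. For $\lambda_j\asymp j^{-b}$ with $b>1$ and $p\ge3n$, we have $\nu=O_{\mathbb P}(1)$ and hence $\mathcal E\to0$. Regression is not benign for any of these power laws (Bartlett et al., 2020). Appendix E verifies both examples.

## 5 Proof outline

For Theorem 2 we construct nearly optimal primal and dual solutions. The primal one is a small correction of $W^*$. The dual one spreads the multiplier of each point over the many unrelated classes whose scores are nearly maximal there. For class $c$, these multipliers average to a multiple of $\Sigma w_c^*$, which produces the whitening in $H$. The same construction rules out separation below $p_*$.

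Theorem 2 does not by itself control the test error, because a few atypical classes could win on most test points. Counting parameters does not help either, since $pK\gg n$. We show that when a class with small weight norm has a high wrong score, many classes typically do. Most such classes can therefore be discarded at random without hiding the error. The remaining classes have $o(n)$ parameters, so their high scores would also appear on clean training points, where the margin constraints forbid them.

## 6 Detailed comparison with previous results

Wang, Muthukumar and Thrampoulidis (2021) prove benign overfitting in multiclass mixtures by identifying the maximum margin classifier with the MNI. Their condition has $p$ at least of order $K^3n\log(Kn)$, so it becomes stronger as $K$ grows. The dimension required by Theorem 1 decreases with $K$. It includes $p<n$, where one-hot labels cannot be interpolated at all.

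Subramanian et al. (2022) and Wu and Sahai (2023) let $K$ grow polynomially. They study the MNI with a bi-level covariance, $p\gg n$, and labels determined by the features. There, additional classes make learning harder. Theorem 3 isolates the cost of label noise, which additional classes reduce.

Loureiro et al. (2021) characterize convex classifiers on Gaussian mixtures through matrix fixed-point equations, for fixed $K$ and $p\asymp n$. They do not treat the many-class limit.

## 7 Conclusions and further directions

With many classes and uniform label noise, high effective rank relative to $n$ is not necessary for benign overfitting. For the maximum margin classifier, separability is essentially the only requirement on the dimension. This does not bear on the necessity question for two classes.

Several cases remain open. We prove Theorem 1(2) only for well-conditioned covariances, and we do not treat the window $p=(1+o(1))p_*$ or sample sizes below $K^2$. Our error terms decay only like a power of $1/\log K$. The proofs also rely on wrong labels being spread over all classes, so noise that confuses a few similar classes may behave differently.

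## References

Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.

Barzilai, Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.

Buna, Liu, Rebeschini (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.

Chatterji, Long (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*.

Gardner (1988). The space of interactions in neural network models. *J. Phys. A*.

Garnaev, Gluskin (1984). The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*.

Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.

Hashimoto, Volgushev, Zwiernik (2025). Universality of benign overfitting in binary linear classification. arXiv:2501.10538.

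Loureiro, Sicuro, Gerbelot, Pacco, Krzakala, Zdeborová (2021). Learning Gaussian mixtures with generalized linear models: precise asymptotics in high dimensions. *NeurIPS*.

Owen (2007). Infinitely imbalanced logistic regression. *JMLR*.

Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.

Subramanian, Arya, Sahai (2022). Generalization for multiclass classification with overparameterized linear models. *NeurIPS*.

Tsigler, Chamon, Frei, Bartlett (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

Tsodyks, Feigel'man (1988). The enhanced storage capacity in neural networks with low activity level. *Europhys. Lett.*

Wang, Muthukumar, Thrampoulidis (2021). Benign overfitting in multiclass classification: all roads lead to interpolation. *NeurIPS*.

Wang, Thrampoulidis (2022). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. *SIAM J. Math. Data Sci.*

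Wen, Teng, Zhang (2023). Benign overfitting in classification: provably counter label noise with larger models. *ICLR*.

Wu, Sahai (2023). Precise asymptotic generalization for multiclass classification with overparameterized linear models. *NeurIPS*.

## Appendix A. General probabilistic results

By (A1) and Chernoff's bound, w.h.p. for all $y\ne c$,
$$n_{yy}=(1+O(K^{-\rho/3}))(1-\eta)m,\qquad n_{yc}=(1+O(K^{-\rho/3}))\,\eta m/K .\tag{5}$$
In all proofs we condition on labels satisfying (5). The matrix $Q$ is independent of them.

In this appendix we assume (A1), (A2) and $p\ge m\ell/C$. We allow more general choices in (4):

* $a_0,a_+,a_-$ are bounded by $C$, with $a_0\ge0$, $a_+\ge1$ and $a_++a_-\ge0$;
* $H$ is symmetric, with eigenvalues in $[1/(Cp),C/p]$ and $\operatorname{tr}(H\Sigma)=1$.

Let $a_c=(a_{ic})_{i\le n}$, so that $w_c^*=HQ^\top a_c$. Put $B_i:=\sum_ca_{ic}$ and
$$A:=(1-\eta)a_0^2+\eta(a_+^2+a_-^2),\quad B:=(1-\eta)a_0+\eta(a_++a_-),\quad \sigma^2:=Am\operatorname{tr}(H\Sigma H\Sigma).$$
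Note that $\sigma^2\asymp m/p\le C/\ell$. Let $Q_c$ consist of the rows of $Q$ in $I_c$. Let $\mathcal V_c\subset\mathbb R^n$ be spanned by the coordinate vectors of $I_c$ and the indicators of the $K$ clean cells.

**Lemma 4.** *W.h.p., for all $c\ne c'$:*

(a) $\|w_c^*\|^2=(1+O(K^{-\rho/3}))Am\operatorname{tr}(H\Sigma H)$ *and* $\|w^*_c\|_\Sigma^2=(1+O(K^{-\rho/3}))\sigma^2$. *Also* $|w_c^{*\top}\Sigma w_{c'}^*|\le C\sigma^2/\sqrt K$ *and* $\|Pw_c^*\|^2\le CK^{-\rho}m/p$.

(b) $\|Q_cHQ_c^\top-I\|\le C\ell^{-1/2}$.

(c) $\|Q^\top\alpha\|\le C\sqrt p\,\|\alpha\|$ *for all $\alpha\in\mathcal V_c$. In particular,* $\|Q_c\|\le C\sqrt p$.

*Proof.* The vectors $Q^\top a_c$ are jointly Gaussian with cross-covariances $(a_c^\top a_{c'})\Sigma$. By (5), $\|a_c\|^2=(1+O(K^{-\rho/3}))Am$ and $|a_c^\top a_{c'}|\le Cm/K$.

The first three quantities in (a) are Gaussian quadratic forms whose matrices have rank at most $2p$ and norm $O(m/p^2)$. By the Hanson–Wright inequality, with probability $1-K^{-3}$ each is within $C(m/p)\sqrt{\ell/p}\le C\sigma^2/\sqrt K$ of its mean. The vector $Pw_c^*$ is Gaussian in dimension at most $K$, with covariance at most $Cm p^{-2}I$. This gives the last bound in (a).

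Hanson–Wright on a net of the sphere bounds the norm in (b) by $C(\sqrt{m/p}+m/p)$ with probability $1-e^{-m}$. Part (c) is the usual norm bound for a Gaussian matrix, since $\dim\mathcal V_c\le4m\le p$. ∎

Next, take $J\in[\ell,\sqrt K]$. For a standard Gaussian $g$, define $t$ by $\mathbb P(g\ge t)=J/K$, and let $\bar t:=\mathbb E[g\mid g\ge t]\in[t,t+1]$. Put
$$\pi_{ic}:=J^{-1}\mathbf 1\{i\notin I_c,\ w_c^{*\top}q_i\ge t\|w_c^*\|_\Sigma\},\qquad Z_i:=\sum_c\pi_{ic},\qquad\zeta:=J^{-1/2}+K^{-\rho/8}.$$

**Lemma 5.** *W.h.p.:*

(a) *the average of $(Z_i-1)^2$ over each cell is at most $C\zeta^2$;*

(b) $\sum_{i:y_i=y}B_i\pi_{ic}=(B+O(\zeta))\,m/K$ *for all $y\ne c$;*

(c) $\big\|\sum_iB_i\pi_{ic}q_i-(Bm\bar t/\sigma)\Sigma w_c^*\big\|\le C\zeta\sqrt{mp}$ *for all $c$.*

*Proof.* (a) Fix a cell $(y,c)$ and condition on all rows outside it. This fixes $w_{c'}^*$ for $c'\notin\{y,c\}$ and makes the $Z_i$ in the cell i.i.d. By Lemma 4 we may assume that the scores of these classes have correlations $O(K^{-1/2})$.

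Take a fixed number $k$ of them, with correlation matrix $R$. Using $R^{-1}\succeq I/\|R\|$ in the Gaussian density, the probability that all $k$ normalized scores exceed $t$ is at most
$$\Big(\frac{\|R\|^k}{\det R}\Big)^{1/2}\mathbb P\big(g\ge t\|R\|^{-1/2}\big)^k\le(1+C_k\ell K^{-1/2})(J/K)^k .$$
Hence $\mathbb EZ_i^k\le C_k$ for every $k$. Since $\mathbb EZ_i\ge1-2/K$, we also get $\mathbb E(Z_i-1)^2\le1/J+C\ell K^{-1/2}\le C\zeta^2$.

The cell has at least $K^\rho/C$ points. By the Marcinkiewicz–Zygmund inequality, its average exceeds the mean by $K^{-\rho/4}$ with probability at most $C_kK^{-k\rho/4}$. Take $k>12/\rho$ and a union bound over cells.

(b) Given $Q_c$, the variables $J\pi_{ic}$ with $i\notin I_c$ are independent Bernoulli$(J/K)$. Apply (5) and Bernstein's inequality, using $mJ/K\ge K^\rho$.

(c) Condition on $Q_c$ and let $v=w_c^*/\|w_c^*\|_\Sigma$. For $i\notin I_c$ write $q_i=g_i\Sigma v+q_i'$. Here $g_i=v^\top q_i$ is independent of $q_i'$, and $\operatorname{Cov}(q_i')\preceq I$.

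The sum $\sum_iB_i\pi_{ic}g_i$ has mean $(B+O(\zeta))m\bar t$ and variance at most $Cm\ell/J\le Cm$. By Chebyshev's inequality it is within $\zeta m$ of its mean, except with probability $o(1/K)$. Since $\|\Sigma v\|\le1$ and $m\bar t\le C\sqrt{mp}$, Lemma 4(a) turns this into the main term of (c), with the stated error.

Given the $g_i$, the remainder $\sum_iB_i\pi_{ic}q_i'$ is Gaussian. By (b), its covariance is at most $(Cm/J)I$. Its norm is therefore at most $C\sqrt{mp/J}$ with probability $1-e^{-p}$. ∎

The next lemma is a form of the Garnaev–Gluskin (1984) estimate.

**Lemma 6.** *W.h.p., for every $r\in\mathbb R^n$ there is a vector $e$ orthogonal to all the means with*
$$\|e\|\le C\|r\|/\sqrt p,\qquad\|Qe-r\|_\infty\le C\|r\|/\sqrt m .$$

*Proof.* On the orthogonal complement of the means, $Q=G_0\Sigma_0^{1/2}$. Here $G_0$ is a standard Gaussian $n\times p'$ matrix with $p'\ge p-K$, and $\Sigma_0\succeq I/\kappa$.

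Let $T=\{\alpha:\|\alpha\|=1,\ \|\alpha\|_1\le c_1\sqrt m\}$. Split each coordinate of a Gaussian vector at level $\sqrt{2\ell}$ and use $\mathbb E(|g|-\sqrt{2\ell})_+^2\le1/K$. This bounds the Gaussian width of $T$ by
$$w(T)\le c_1\sqrt{2\ell m}+\sqrt m\le\sqrt p/4$$
for a small constant $c_1$.

Gordon's (1988) theorem states that $\min_{\alpha\in T}\|G_0^\top\alpha\|\ge\sqrt{p'-1}-w(T)-s$ with probability at least $1-e^{-s^2/2}$. So w.h.p., for all $\alpha$,
$$\|\alpha\|\le\frac2{\sqrt p}\|G_0^\top\alpha\|+\frac{\|\alpha\|_1}{c_1\sqrt m}.$$
The right side is the support function of the compact convex set $\{G_0v+h:\|v\|\le2/\sqrt p,\ \|h\|_\infty\le1/(c_1\sqrt m)\}$. That set therefore contains the Euclidean unit ball, which is the claim. ∎

Let $\hat{\mathbb P}$ be the empirical distribution of the clean pairs $(y_i,q_i)$.

**Lemma 7.** *Fix $C_0,\delta>0$ and $\gamma\in(0,1/8]$, and let $k=\lfloor5\ell^{-2\gamma}n/p\rfloor$. W.h.p., uniformly over all functions*
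$$F(y,q)=\max_{j\le k}(\beta_{yj}+w_j^\top q),\qquad\sum_j\|w_j\|^2\le C_0n/p,\quad\beta_{yj}\in[-\infty,\infty),$$
*we have $\mathbb P_{y,q}(F\ge3\delta)\le\hat{\mathbb P}(F\ge\delta)+o(1)$.*

*Proof.* For $k=0$ we have $F=-\infty$, so assume $k\ge1$. We first claim that w.h.p., under both measures and for all $e_1,\dots,e_k$,
$$\text{the mean of }\max_j|e_j^\top q|\text{ is at most }C\sqrt\ell\,\max_j\|e_j\|.\tag{6}$$
Under $\mathbb P$ this is the Gaussian maximal inequality. Under $\hat{\mathbb P}$, the supremum over $\|e_j\|\le1$ is at most $C/n$ times the maximum of
$$\sum_j\Big\|\sum_{i\text{ assigned to }j}\pm q_i\Big\|$$
over at most $(2k)^n$ signed assignments of the clean points. Each such sum has mean at most $\sqrt{knp}\le n$ and is $\sqrt n$-Lipschitz in the underlying standard Gaussians. Concentration and a union bound give (6).

Now discretize $F$. Let $s_j=1+\lfloor\ell\|w_j\|\rfloor\le K$. Replace $w_j$ by a point within $1/\ell$ of it, taken from a net of the ball of radius $s_j/\ell$ with at most $(3s_j)^p$ elements. Clip the offsets to $[-K,K]$ and round them to multiples of $\delta/2$. Call the result $\tilde F$.

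By concavity, $\sum_j\log(3s_j)\le Ck\log\ell$. The logarithm of the number of possible $\tilde F$ is thus $O(kp\log\ell+Kk\ell)=o(n)$. Hoeffding's inequality and (5) give, uniformly,
$$\mathbb P(\tilde F\ge2\delta)\le\hat{\mathbb P}(\tilde F\ge2\delta)+o(1).$$

By (6), outside a set of mass $o(1)$ under both measures, all $|w_j^\top q|$ are at most $K/2$ and the net changes each score by at most $\delta/2$. There, $F\ge3\delta$ implies $\tilde F\ge2\delta$, which implies $F\ge\delta$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The scalar equations

Let $d_1(u_0)=p_*$. For $u>u_0$, the first equation in (2) defines a decreasing function $L(u)$. The left side of the second equation minus its right side is then increasing in $u$. It is negative near $u_0$ because $d_2<d_1$, and positive for large $u$ because $d_2\to p>p_*$. So the solution exists and is unique.

Since $p\,(u/(\kappa+u))^2\le d_2\le p/(1+\varepsilon)$, we have $u\le C$. Then
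$$\frac{L(L+1)}{(L+1)^2+1-\eta}=\frac{d_2}{d_1}\le\frac u{1+u}$$
gives $L\le C$. Hence $\chi\asymp p$, and Appendix A applies to (3), with $A=\eta((L+1)^2+1-\eta)$ and $B=\eta(L+1)$.

We have $\operatorname{tr}(H\Sigma H\Sigma)=d_2/d_1^2$ and $\chi\operatorname{tr}(H\Sigma H)=1-d_2/d_1$. Substituting (2) and using Lemma 4(a),
$$\sigma\sqrt{2\ell}=L,\qquad \frac{Bm\sqrt{2\ell}}\sigma=d_1,\qquad\chi\|W^*\|_F^2=(1+\vartheta)\,\eta n(L+2-\eta).\tag{7}$$

### B.2 A feasible solution

Let $v_c$ be the columns of $M(M^\top M)^{-1}$ and put
$$w_c^\circ:=(I-P)w_c^*+(L+1-\eta)v_c .$$
Then $\mu_y^\top w_c^\circ=(L+1-\eta)\mathbf 1\{y=c\}$. By (A3) and Lemma 4(a), $\|w_c^\circ-w_c^*\|\le\vartheta\sqrt{m/p}$. With (7), this gives $\sqrt{2\ell}\|w_c^\circ\|_\Sigma\le L+\vartheta$.

Define $r_c\in\mathbb R^n$ by
$$r_{ic}=a_{ic}-q_i^\top w_c^\circ\quad(i\in I_c),\qquad r_{ic}=-\big(q_i^\top w_c^\circ-\sqrt{2\ell}\|w_c^\circ\|_\Sigma\big)_+\quad(i\notin I_c).$$
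The first part has norm at most $\vartheta\sqrt m$ by Lemma 4(b,c). The vector $w_c^\circ$ is independent of the rows outside $I_c$. By the bound $\mathbb E(g-\sqrt{2\ell})_+^2\le1/K$ and Gaussian concentration, the second part has norm at most $2\sqrt m\|w^\circ_c\|_\Sigma\le\vartheta\sqrt m$ with probability $1-e^{-m/2}$.

Add to $w_c^\circ$ the vector that Lemma 6 provides for $r_c$, and call the result $w_c'$. The offsets are unchanged, and $\|W'-W^*\|_F\le\vartheta\|W^*\|_F$. Moreover $|q_i^\top w'_c-a_{ic}|\le\vartheta$ on $I_c$, and $q_i^\top w_c'\le L+\vartheta$ elsewhere.

So at every training point, the observed label scores at least $L+1-\vartheta$ and all other classes score at most $L+\vartheta$. The data are separable, and rescaling $W'$ gives
$$\|\hat W\|_F\le(1+\vartheta)\|W^*\|_F.\tag{8}$$

### B.3 A dual solution

Apply Lemma 5 with $J=\ell$, so that $\zeta\le\vartheta$ and $\bar t=(1+\vartheta)\sqrt{2\ell}$. Set
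$$\alpha_{ic}:=a_{ic}-B_i\pi_{ic}+\mathbf 1\{c=\hat y_i\}B_i(Z_i-1).$$
Each row sums to zero, and $\alpha_{ic}\le0$ for $c\ne\hat y_i$.

By (3), $Q^\top a_c=\chi w_c^*+d_1\Sigma w_c^*$. By Lemma 5(c) and (7), the second term of $\alpha$ cancels $d_1\Sigma w_c^*$ up to $\vartheta\sqrt{mp}$. The third term contributes at most $\vartheta\sqrt{mp}$, by Lemmas 5(a) and 4(c). Thus
$$\|Q^\top\alpha_c-\chi w_c^*\|\le\vartheta\sqrt{mp}\quad\text{for all }c.\tag{9}$$

The means may be arbitrarily large, so their contribution must cancel exactly. For $y\ne c$, (5) and Lemma 5(a,b) give
$$D_{yc}:=\sum_{i:y_i=y}\alpha_{ic}=n_{yc}(L+1)-Bm/K+O(\zeta m/K)=O(\zeta m/K).$$
Let $\mathbf 1_c$ be the $c$th coordinate vector of $\mathbb R^K$. For each $y\ne c$, modify $\alpha$ as follows.

* If $D_{yc}<0$, add $|D_{yc}|(\mathbf 1_c-\mathbf 1_y)/n_{yc}$ to each row in cell $(y,c)$.
* If $D_{yc}>0$, add $D_{yc}(\mathbf 1_y-\mathbf 1_c)/n_{yy}$ to each row in cell $(y,y)$.

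Row sums remain zero, and entries off the observed label only decrease. Column $c$ changes by $O(\zeta)$ on $I_c$ and by a constant $O(\zeta/K)$ on each other clean cell. This change lies in $\mathcal V_c$ and has norm $O(\zeta\sqrt m)$, so (9) still holds.

Now $\sum_{i:y_i=y}\alpha_{ic}=0$ for $c\ne y$, and by the row sums also for $c=y$. Hence $X^\top\alpha=Q^\top\alpha$. Also, by (5) and (7),
$$\sum_i\alpha_{i\hat y_i}=(1+\vartheta)\eta n(L+2-\eta)=(1+\vartheta)\chi\|W^*\|_F^2 .$$

Define the total slack
$$S:=\sum_i\sum_{c\ne\hat y_i}|\alpha_{ic}|\big((\hat w_{\hat y_i}-\hat w_c)^\top x_i-1\big)\ge0 .$$
By (8) and (9),
$$S+\sum_i\alpha_{i\hat y_i}=\langle\hat W,X^\top\alpha\rangle\le\chi\langle\hat W,W^*\rangle+\vartheta n .$$
Expanding $\|\hat W-W^*\|_F^2$ and using (8) once more,
$$S+\frac\chi2\|\hat W-W^*\|_F^2\le\vartheta n .\tag{10}$$
Together with (7), this proves Theorem 2. ∎

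## Appendix C. Proof of Theorem 1(2)

Let $e_c=\hat w_c-w_c^*$. By (10), there is a constant $\gamma\in(0,1/8]$ such that $\sum_c\|e_c\|^2\le\ell^{-4\gamma}n/p$ for large $K$. Lemma 4(b,c) then gives
$$\sum_c\sum_{i\in I_c}(\hat w_c^\top q_i-a_{ic})^2\le\vartheta n.\tag{11}$$

For $c\ne y$ put $\beta_{yc}:=(\hat w_c-\hat w_y)^\top\mu_y+1-\eta$, and put $\beta_{yy}:=-\infty$. Let $F_c(y,q):=\beta_{yc}+\hat w_c^\top q$. Then
$$\Delta_{\hat W}(\mu_y+q,y)=1-\eta+\hat w_y^\top q-\max_cF_c(y,q).\tag{12}$$
Since $\mathbb E_{y,q}(\hat w_y^\top q)^2\le\|\hat W\|_F^2/K\le C/\ell$, it suffices to show that $\max_cF_c\to0$ in probability. Fix $\delta>0$.

**Step 1: clean training points.** The margin constraint and (12) give
$$\max_cF_c(y_i,q_i)\le r_i:=\hat w_{y_i}^\top q_i-\eta$$
for clean $i$. By (11), $\sum r_i^2\le\vartheta n$. Hence
$$\hat{\mathbb P}\big(\max_cF_c\ge\delta\big)=o(1).\tag{13}$$

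**Step 2: offsets.** Let $\bar q_y$ and $\bar r_y$ be the averages over cell $(y,y)$. Step 1 gives
$$\beta_{yc}\le\bar r_y-w_c^{*\top}\bar q_y-e_c^\top\bar q_y,\qquad\sum_y\bar r_y^2\le\vartheta K .$$
For $c\ne y$, the vector $\bar q_y$ is independent of $w_c^*$. So w.h.p. $|w_c^{*\top}\bar q_y|\le C/\sqrt m$ for all such pairs. By Lemma 4(c), the matrix with rows $\bar q_y$ has norm at most $C\sqrt{p/m}$, and therefore $\sum_{y,c}(e_c^\top\bar q_y)^2\le\vartheta K$.

Thus all but $o(K)$ clusters $y$ satisfy $\max_c\beta_{yc}\le\delta$. Call these clusters *good*.

**Step 3: high scores occur together.** Fix the training data and a good $y$. Call a class *small* if $\|\hat w_c\|\le\delta/(2\sqrt\ell)$, *large* if $\|\hat w_c\|>\ell^{-\gamma}$, and *medium* otherwise.

* The probability that some small class has $F_c\ge2\delta$ is at most $Ke^{-2\ell}=1/K$.
* Since $\|w_c^*\|\le C/\sqrt\ell$, a large class has $\|e_c\|\ge\ell^{-\gamma}/2$. There are at most $4\ell^{-2\gamma}n/p$ large classes.
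* By (8), there are at most $C\delta^{-2}\ell\, n/p$ medium classes.

Write $q=\Sigma^{1/2}z$ with $z$ standard Gaussian. Let $N(z)$ count the medium classes with $F_c\ge3\delta$. For medium $c$, define
$$E_c:=\{z:F_c\ge5\delta,\ N(z)\le\ell^3\},\qquad\xi_c:=\Sigma^{1/2}\hat w_c/\|\hat w_c\|_\Sigma,\qquad h:=\delta\ell^\gamma .$$
On $E_c$ we have $\xi_c^\top z\ge4h$. Translation by $-h\xi_c$ multiplies the Gaussian density there by $e^{h\xi_c^\top z-h^2/2}\ge e^{3h^2}$. It changes every medium score by at most $\delta$.

At a point of $E_c-h\xi_c$, class $c$ therefore has $F_c\ge4\delta$, and at most $\ell^3$ medium classes reach that level. So no point lies in more than $\ell^3$ of the translated sets, and
$$\sum_c\mathbb P(E_c)\le e^{-3h^2}\sum_c\mathbb P(E_c-h\xi_c)\le\ell^3e^{-3h^2}=o(1).$$

**Step 4: discarding classes.** Let $\mathcal C$ contain all large classes, and each medium class independently with probability $\ell^{-2}$. If $N(z)>\ell^3$, then one of the counted classes is kept with probability at least $1-e^{-\ell}$. The expected number of medium classes kept is at most $C\delta^{-2}n/(p\ell)$.

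Average over $(y,z)$ and apply Markov's inequality to both quantities. This gives one set $\mathcal C$, common to all clusters, with $|\mathcal C|\le5\ell^{-2\gamma}n/p$ and
$$\mathbb P_{y,q}\big(\max_cF_c\ge5\delta\big)\le\mathbb P_{y,q}\big(\max_{c\in\mathcal C}F_c\ge3\delta\big)+o(1).$$
Lemma 7 holds uniformly, so it applies to this data-dependent family. With (13), the right side is $o(1)$. This already shows that the test error vanishes.

**Step 5: the matching lower bound.** For noisy $i$ we have $|\alpha_{iy_i}|\ge1-\eta$. Hence (10) gives
$$\sum_{i\text{ noisy}}\big|(\hat w_{\hat y_i}-\hat w_{y_i})^\top x_i-1\big|\le\vartheta n .$$
Substituting (11) and using (5), we get $\sum_{y\ne c}|\beta_{yc}+L|\le\vartheta K^2$. Also, since $n/p\le CK/\ell$, only $o(K)$ classes have $\|e_c\|>\delta/(2\sqrt\ell)$.

So for all but $o(K)$ clusters $y$, at least $K/2$ classes satisfy both $\beta_{yc}\ge-L-\delta$ and $\|e_c\|\le\delta/(2\sqrt\ell)$. Over these classes, $\max|e_c^\top q|\le\delta$ with probability at least $1-2/K$.

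By Lemma 4(a), their scores $w_c^{*\top}q$ have variances $(1+o(1))\sigma^2$ and correlations $o(1)$. The Sudakov–Fernique inequality and Gaussian concentration show that their maximum is at least $\sigma\sqrt{2\ell}-\delta=L-\delta$ with probability $1-o(1)$. Hence $\max_cF_c\ge-3\delta$ with probability $1-o(1)$. Since $\delta$ is arbitrary, the proof is complete. ∎

## Appendix D. Proof of Theorem 1(1)

Absorb $\Sigma^{1/2}$ into the weights and treat the offsets as free parameters $b_{yc}$. Appending independent coordinates can only help separation. We may therefore assume $\Sigma=I$ and $p=\lfloor(1-\varepsilon)p_*\rfloor$.

In this appendix, sums over $i$ run over noisy points only. Suppose that the scores $f_{ic}=b_{y_ic}+w_c^\top q_i$ satisfy $f_{i\hat y_i}>f_{ic}$ for all noisy $i$ and all $c\notin\{y_i,\hat y_i\}$. Subtracting terms common to all classes, we may assume $\sum_cw_c=0$ and $\sum_{c\ne y}b_{yc}=0$ for every $y$. The inequalities are strict, so
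$$\Gamma:=m\sum_c\|w_c\|+\frac mK\sum_{y\ne c}|b_{yc}|>0 .$$
We bound $\Theta:=\sum_if_{i\hat y_i}$ from both sides. All estimates are uniform in $(b,W)$.

**Upper bound.** Apply Appendix A with $(a_0,a_+,a_-)=(0,1,0)$, $H=I/p$ and $J=K^{\varepsilon/2}$. Then $\zeta\sqrt{mp}=o(m)$. The main term in Lemma 5(c) equals $\omega Q^\top a_c$, where
$$\omega^2=\frac{\eta m\bar t^{\,2}}p\to\frac{1-\varepsilon/2}{1-\varepsilon}>1 .$$
Let $T=\sum_cw_c^\top Q^\top a_c$. By (5) and the normalization of $b$, we have $\Theta=T+o(\Gamma)$. Then
$$\omega T+o(\Gamma)=\sum_{i,c}\pi_{ic}f_{ic}\le\sum_iZ_if_{i\hat y_i}=\Theta+o(\Gamma).$$
The first equality is Lemma 5(b,c). The last follows from Lemma 5(a), Lemma 4(c) and Cauchy–Schwarz. Hence $\Theta\le o(\Gamma)$.

**Lower bound.** The average of $f_{ic}$ over $c\ne y_i$ is $\bar f_i=-w_{y_i}^\top q_i/(K-1)$. By Lemma 4(c), $\sum_i|\bar f_i|=o(\Gamma)$. The mean absolute deviation of a list of numbers is at most twice its maximum minus its mean, so
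$$\frac1K\sum_c\sum_{i:y_i\ne c}|f_{ic}|\le2\sum_i(f_{i\hat y_i}-\bar f_i)+\sum_i|\bar f_i|=2\Theta+o(\Gamma).\tag{14}$$

Fix $c$ and pair the noisy points within each cluster $y\ne c$. For each pair, $|f_{ic}|+|f_{jc}|\ge|w_c^\top(q_i-q_j)|$. There are at least $\eta n/3$ independent pairs.

By symmetrization and contraction, the sum of $|w^\top(q_i-q_j)|$ deviates from its mean by $O(\sqrt{np})=o(n)$ in expectation, uniformly over unit $w$. By Gaussian concentration, with probability $1-e^{-n/C}$,
$$\sum_{i:y_i\ne c}|f_{ic}|\ge n\|w_c\|/C .$$
Since w.h.p. $\|Q\|\le C\sqrt n$, we also have
$$\sum_{i:y_i\ne c}|b_{y_ic}|\le\sum_{i:y_i\ne c}|f_{ic}|+Cn\|w_c\| .$$
So the left side of (14) is at least $\Gamma/C$. This contradicts $\Theta\le o(\Gamma)$. ∎

## Appendix E. Proof of Theorem 3

The MNI scores at $x=s\mu_y+q$ are $\hat Y^\top v$, where $v$ minimizes $\|X^\top v-x\|$. Let $Y$ hold the one-hot true labels, and let $U$ be an orthonormal basis of $\ker Y^\top$. Let $n_y$ be the size of cluster $y$, and let the rows $\bar q_y$ of $\bar Q$ be the averages of the $q_i$ over whole clusters. Write
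$$v=Y(Y^\top Y)^{-1}(\mathbf 1_y+\xi/s)+Uv',$$
so that
$$X^\top v-x=(M+\bar Q^\top/s)\xi+Q^\top Uv'-(q-\bar q_y).$$
The matrix $[M,Q^\top U]$ has full column rank almost surely. As $s\to\infty$, the optimal $\xi$ therefore stays bounded, and
$$v'\to(GG^\top)^{-1}G(q-\bar q_y),\qquad G=U^\top Q(I-P).$$
This $G$ has the law in Section 4.3 and is independent of $q-\bar q_y$. Its law is invariant under orthogonal maps applied on the left. So the limit of $v'$ has a uniform direction independent of its length $R$, and $R^2$ has the law of $(1+1/n_y)\nu$.

Jointly over $c$, the limiting scores are thus distributed as
$$\frac{n_{yc}}{n_y}+R\,\frac{h_c}{\|g\|},\qquad h=\hat Y^\top Ug,\quad g\sim N(0,I_{n-K}),$$
with $g$ independent of $R$. The covariance of $h$ is
$$\operatorname{Cov}(h_c,h_{c'})=\sum_{j}\Big(n_{jc}\mathbf 1\{c=c'\}-\frac{n_{jc}n_{jc'}}{n_{j}}\Big).$$
By (5), the variances are $(1+o(1))\eta(2-\eta)m$ and the covariances are $O(m/K)$. Sudakov–Fernique and concentration give
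$$\frac{\max_{c\ne y}h_c-h_y}{\|g\|}=(1+o_{\mathbb P}(1))\sqrt{\frac{2\eta(2-\eta)\ell}K}.$$
The deterministic lead of class $y$ is $1-\eta+o(1)$, uniformly over $c\ne y$. Comparing it with $R$ times the last display proves the theorem. ∎

**The examples.** For $\Sigma=I$, Hotelling's identity shows that $\nu$ is a ratio of independent $\chi^2_{n-K}$ and $\chi^2_{p-n+1}$ variables. This gives the threshold $p-n=n/\nu_*$.

For the power law, the eigenvalues of $\tilde\Sigma$ lie in $[\lambda_{j+K},\lambda_j]$ by interlacing. Using only its top $2n$ eigendirections gives w.h.p. $GG^\top\succeq(n\lambda_n/C)I$, and so $\operatorname{tr}(GG^\top)^{-1}\le C/\lambda_n$.

The $i$th row $w_i$ of $(GG^\top)^{-1}G$ is orthogonal to all other rows of $G$. Split it as $w_i^{\rm top}+w_i^{\rm tail}$ after $\lfloor n/4\rfloor$ eigendirections. The other rows map these two parts to opposite vectors. Gaussian singular value bounds then give, w.h.p. for all $i$,
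$$n\|w_i^{\rm top}\|_{\tilde\Sigma}^2\le C\Big(n\lambda_{\lfloor n/4\rfloor}+\sum_{j>n/4}\lambda_j\Big)\|w_i\|^2\le Cn\lambda_n\|w_i\|^2 .$$
Hence $\|w_i\|_{\tilde\Sigma}^2\le C\lambda_n\|w_i\|^2$, and w.h.p.
$$\mathbb E[\nu\mid G]=\sum_i\|w_i\|^2_{\tilde\Sigma}\le C\lambda_n\operatorname{tr}(GG^\top)^{-1}\le C,$$
where $C$ now also depends on the power law. Thus $\nu=O_{\mathbb P}(1)$.
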